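# A log κ · log(1/ε) Lower Bound for Distributed Aggregative Optimization with Quantized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how few bits suffice for aggregative optimization, in which $N$ agents with $n$-dimensional states are coupled through an $r$-dimensional aggregate. The total cost is strongly convex, all costs have Lipschitz gradients, and the aggregation maps are Lipschitz but may be nonlinear. One number $\kappa$ bounds the normalized constants. Let $r\ge 8$, let $\kappa$ exceed a fixed power of $Nr$, and let $\varepsilon\le1/\kappa$. We prove that every randomized algorithm with accuracy $\varepsilon$ sends $\Omega(r\min\{n,r\}\log\kappa\,\log(1/\varepsilon))$ bits across every cut of the network, even if all local costs are convex. A quantized cutting-plane method matches this bound when $n\le r$ and $N$ is fixed. In that case, the best linear convergence factor with $\mathcal B\le r\log\kappa$ bits per link and round is $2^{-\Theta(\mathcal B/(nr\log\kappa))}$. If the curvature of the aggregation maps is also bounded by $\kappa$, the lower bound holds with $\log\kappa$ in place of $\log(1/\varepsilon)$.

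## 1. INTRODUCTION

In many multi-agent systems, the cost of an agent depends on its own decision and on a summary of all decisions. Li, Xie and Hong [2] formulated this as the aggregative optimization problem

$$
\min_{\boldsymbol x\in\mathbb R^{Nn}} f(\boldsymbol x)=\sum_{i=1}^N f_i(x_i,\chi(\boldsymbol x)),\qquad \chi(\boldsymbol x)=\frac1N\sum_{i=1}^N g_i(x_i)\in\mathbb R^r, \tag{1}
$$

where only agent $i$ knows $f_i$ and $g_i$. They solved it by gradient tracking, and momentum was added in [3]. Chen and Liang [1] showed that finite bandwidth is enough: their algorithm D-QAGT exchanges $2r$ quantized numbers per round and converges linearly. With condition number $\kappa$, however, their guarantee requires at least order $r\kappa$ bits per link to halve the error. It is natural to ask how much of this cost is necessary.

Most known limits concern sums of functions of a common variable in $\mathbb R^d$. Tsitsiklis and Luo [5] obtained a lower bound of order $d\log(1/\varepsilon)$ by counting minimizers. Alistarh and Korhonen [6] extended it to many agents and randomized algorithms, and observed that their technique gains nothing from a large condition number. Quantized gradient methods, on the other hand, typically spend order $\log\kappa$ bits per coordinate in each iteration [4, 6]. Lin, Kostina and Hassibi [7] found sharp rates for gradient methods with one worker. Bounds quadratic in $d$ are known for linear systems and regression with integer data [8, 9], and for binary first-order oracles [10]. These results do not show that the cost of each further digit of accuracy must grow with $\kappa$ when the dimensions are fixed.

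We show that it must grow for problem (1). The proof uses a feature of the model in [1, 2], namely that the maps $g_i$ are private and nonlinear. The contributions below hold under Assumptions 1 and 2, for $r\ge8$, $\kappa\ge(Nr)^C$ and $\varepsilon\le1/\kappa$, where $C$ is an absolute constant.

- Every randomized algorithm sends $\Omega(r\min\{n,r\}\log\kappa\log(1/\varepsilon))$ bits across every cut. Local computation and the content of messages are unrestricted. For $n=r$ and $\varepsilon=1/\kappa$, the bound is of order $r^2\log^2(1/\varepsilon)$, the square of the counting bound. This special case persists when the $\nabla g_i$ are $\kappa$-Lipschitz.
- For fixed $N$ and $n\le r$, the bound is tight simultaneously in $n$, $r$, $\kappa$ and $\varepsilon$.
- In the same range, the optimal convergence exponent for bandwidth $\mathcal B\le r\log\kappa$ is determined up to a constant factor. Thus the dependence on $\kappa$ in [1] can be made logarithmic, and no smaller.

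The lower bound is the main contribution; the matching algorithm is a quantized version of the classical center-of-gravity method [11]. Our hard functions adapt the nested constructions used for oracle lower bounds [11, 12]. Making each query expensive by hiding it behind a pointer is the idea of query-to-communication lifting [13, 14], and the closest discrete result is the bound for lifted ordered search [15]. We also use a block-sensitivity argument [16] and the direct-sum argument of [17]. The new difficulty is to place the pointers in a continuous map with only $r$ coordinates, at arbitrarily many scales, while the total cost stays convex and $\kappa$ stays fixed.

Section 2 describes the model. Section 3 gives the algorithm and the lower bound, and Section 4 concludes. The technical lemmas are proved in Section 5.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Basic notations and notions

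Logarithms have base 2, and $[m]=\{1,\dots,m\}$. The Euclidean and operator norms are written $\|\cdot\|$. In every dimension, $B(c,\rho)$ is the **cube** $\{x:\|x-c\|_\infty\le\rho\}$. The norm $\|u\|_{C^k}$ is the supremum of the absolute values of all partial derivatives of order at most $k$ of the components of $u$. Mutual information is denoted by $I$, and total variation distance by $\mathrm{TV}$.

We use two published results.

**Lemma 2.1.**

i) [18] A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

ii) [19] Consider $M$ functions, with values in $\{0,1\}$, of a family of independent random variables. Suppose that each variable is read by at most $M/w$ of the functions. Then their average differs from its expectation by more than $\delta$ with probability at most $2e^{-2\delta^2w}$.

### 2.2 Graph theory and communication

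The agents are the nodes of a directed graph $\mathcal G$. A cut is a partition of the agents into two nonempty sets. The bits crossing a cut are counted in both directions.

**Assumption 1.** The graph $\mathcal G$ is strongly connected and $N\ge2$.

Each agent knows the graph, the parameters of the problem class, and its own functions in full. Computation is free, and the agents may share random bits. Communication takes place in rounds. An algorithm fixes in advance how many bits each link carries in each round, so silence cannot convey information for free. For two agents this requirement costs at most a factor of two, since they can send bits alternately.

### 2.3 Problem formulation

**Assumption 2.** The functions $f_i$ and $g_i$ are continuously differentiable, and:

i) $f$ is $1$-strongly convex and $\nabla f$ is $\kappa$-Lipschitz;

ii) each $\nabla f_i$ is $\kappa$-Lipschitz;

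iii) $\|\nabla g_i\|\le\kappa$ everywhere;

iv) $\|g_i(0)\|\le\kappa$, $\|\nabla f_i(0,0)\|\le\kappa$, and the minimizer satisfies $\|\boldsymbol x^*\|_\infty\le1$.

An algorithm has *accuracy $\varepsilon$* if each agent outputs its own state $\hat x_i$ and, on every instance, $\|\hat{\boldsymbol x}-\boldsymbol x^*\|\le\varepsilon$ with probability at least $2/3$.

**Remark 2.2.** Assumption 2 is a global, normalized form of the three conditions and the initial bounds in [1]. That paper also reads smoothness as including joint Lipschitz continuity of the search direction

$$
\Big[\nabla_{x_i}f_i(x_i,\chi_i)+\nabla g_i(x_i)\tfrac1N\textstyle\sum_j\nabla_\chi f_j(x_j,\chi_j)\Big]_{i\in[N]} .
$$

Its proof uses this property only when one of the two compared points has all $\chi_i=\chi(\boldsymbol x)$. For such pairs it follows from i)–iii), with constant $O(\kappa^3)$. We therefore place no bound on the curvature of $g_i$. Theorem 3.7 states separately what we prove when such a bound is imposed.

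**Example 1.** Suppose that every agent pays $\frac12\|x_i\|^2$, that agent 1 alone determines the aggregate through a map $g$, and that agent 2 also pays a convex penalty $F(\chi)$. Problem (1) then reduces to minimizing

$$
\tfrac12\|x_1\|^2+F(g(x_1)), \tag{2}
$$

where $F$ and $g$ are known to different agents. Up to scaling, all our hard instances have this form.

## 3. MAIN RESULT

We first give an algorithm and then show that its cost is unavoidable.

### 3.1 Distributed quantized algorithm

**Quantizer.** Let $q_\delta$ round each coordinate to a nearest multiple of $\delta$.

**Encoder and decoder.** To announce a vector with coordinates in $\delta\mathbb Z$, an agent subtracts $q_\delta$ of its previous announcement of the same quantity, initially zero. It sends the resulting integer multiples of $\delta$ along a spanning tree rooted at itself. Every receiver reverses the subtraction.

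**Algorithm 1.** Start with $\bar{\boldsymbol x}=0$ and $\Delta=1$. At the beginning of each stage, set $\mathcal K=B(\bar{\boldsymbol x},2\Delta)$ and $\delta=\Delta/\kappa^8$. Then repeat the following steps.

1. Every agent computes the centroid $\boldsymbol x$ of $\mathcal K$.
2. The agents announce, in this order,
$$
\hat\chi_i=q_\delta(g_i(x_i)),\qquad \hat y_i=q_\delta(\nabla_\chi f_i(x_i,\hat\chi)),\qquad \hat G_i=q_\delta\big(\nabla_{x_i}f_i(x_i,\hat\chi)+\nabla g_i(x_i)\hat y\big),
$$
where $\hat\chi$ and $\hat y$ are the averages of the $\hat\chi_i$ and the $\hat y_i$. Put $\hat G=[\hat G_i]_{i\in[N]}$.
3. If $\|\hat G\|\le\Delta/(2\kappa)$, set $\bar{\boldsymbol x}\leftarrow\boldsymbol x$ and $\Delta\leftarrow\Delta/\kappa$, and end the stage. Otherwise intersect $\mathcal K$ with $\{\boldsymbol y:\langle\hat G,\boldsymbol y-\boldsymbol x\rangle\le0\}$.

**Theorem 3.1.** Let Assumptions 1 and 2 hold, with $\kappa\ge\max\{8,Nnr\}$ and $\varepsilon\le1/\kappa$. Algorithm 1 reaches accuracy $\varepsilon$ using $O(N^2n(n+r)\log\kappa\log(1/\varepsilon))$ bits on each link.

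*Proof.* The errors in $\hat\chi_i$, $\hat y_i$ and $\hat G_i$ are at most $\kappa\delta$, $2\kappa^2\delta$ and $3\kappa^3\delta$, respectively. Hence $\|\hat G-\nabla f(\boldsymbol x)\|\le\Delta/\kappa^3$.

The three exact quantities are $2\kappa^2$-Lipschitz in $\boldsymbol x$ and have size $\kappa^{O(1)}$ at zero. The current query point and the preceding one both lie in the initial cube of the current stage. Each transmitted integer therefore needs $O(\log\kappa)$ bits.

Suppose that $\|\bar{\boldsymbol x}-\boldsymbol x^*\|_\infty\le\Delta$ at the start of a stage, and write $s=\|\boldsymbol x-\boldsymbol x^*\|$. If the stage ends at $\boldsymbol x$, then $s\le\|\nabla f(\boldsymbol x)\|\le\Delta/\kappa$, which preserves the hypothesis. Otherwise $\|\nabla f(\boldsymbol x)\|\ge\Delta/(4\kappa)$, so $s\ge\Delta/(4\kappa^2)$ and the gradient error is at most $s/2$. It follows that

$$
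\langle\hat G,\boldsymbol x^*-\boldsymbol x\rangle\le-s^2/2,\qquad \|\hat G\|\le2\kappa s .
$$

Thus $\mathcal K$ always contains the Euclidean ball of radius $\Delta/(16\kappa^3)$ about $\boldsymbol x^*$. By Lemma 2.1 i), a stage has $O(Nn\log\kappa)$ steps, and we pad it to this length. Each step costs $O(N(n+r)\log\kappa)$ bits per link, and $\lceil\log(1/\varepsilon)/\log\kappa\rceil$ stages suffice. ∎

### 3.2 Lower bound analysis

For fixed $N$ and $n\le r$, Algorithm 1 inspects the objective at $O(n\log(1/\varepsilon))$ points and pays $O(r\log\kappa)$ bits for each. We construct instances on which the product of these two costs is necessary.

Let $r\ge8$, let $m$ exceed a sufficiently large absolute constant, and put

$$
d=\min\{n,\lfloor r/8\rfloor\},\qquad Q=2^m,\qquad \mu=Q^{-6},\qquad R=10d .
$$

We assume $Q\ge Nr$. The symbol $\mathrm{poly}$ denotes a positive quantity bounded by an absolute power of $Q$.

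The first lemma provides convex functions that must be inspected in many different places.

**Lemma 3.2.** There are a number $H=1/\mathrm{poly}<1$ and a finite set of parameters $\theta$, with a symmetric neighbor relation of degree $(dm)^2$, such that the following holds. Each $\theta$ has a $C^\infty$ function $u_\theta:\mathbb R^d\to\mathbb R$ and a point $c(\theta)$ in $\mathcal C=H\mathbb Z^d\cap B(0,1/7)$. Neighbors have different points, and:

i) $u_\theta$ is supported in $B(0,R+1)$ and $\|u_\theta\|_{C^3}\le\mathrm{poly}$. The function $\Phi_\theta=\frac12\|x\|^2+u_\theta$ is $\mu$-strongly convex, and $u_\theta(x)+\langle c(\theta),x\rangle$ is constant on $B(c(\theta),H)$.

ii) For each $c\in\mathcal C$, the functions $u_\theta$ have at most $\mathrm{poly}^d$ different restrictions to $B(c,H)$.

iii) Each ordered pair of neighbors has a set $D(\theta,\theta')\subset\mathbb R^d$ such that $u_\theta=u_{\theta'}$ on $B(x,H)$ whenever $x\notin D(\theta,\theta')\cup D(\theta',\theta)$.

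iv) For each $\theta$ and each cube of side $H$, the set $D(\theta,\theta')$ meets the cube for at most a fraction $2/(dm)$ of the neighbors $\theta'$.

*Proof.* See Appendix 5.1. ∎

Next we divide the description of $u_\theta$ between two parties, Alice and Bob. They will hold $F$ and $g$ in (2), respectively.

An *encoding scheme* has a label set $V=\{0,1/K,\dots,(K-1)/K\}$, finitely many cubes of side $H$ called *cells*, and finitely many smaller cubes called *patches*. Each patch $p$ is assigned:

- a list of $t$ distinct cells containing it;
- a finite abelian group $\mathbb G_p$;
- a symbol $z_p(\theta)\in\mathbb G_p$ that depends only on the restriction of $u_\theta$ to $p$.

Alice holds a family $W$ of tables $W_p:V^t\to\mathbb G_p$. Bob holds $X=(\beta,Y)$, where $\beta$ gives each cell a label in $V$ and $Y_p\in\mathbb G_p$. Write $\beta_p\in V^t$ for the labels of the cells assigned to $p$. The pair $(W,X)$ *encodes* a symbol vector $z$ if

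$$
Y_p=z_p+W_p(\beta_p)\qquad\text{for every patch }p. \tag{3}
$$

For any symbol vector $z$, let $\mathbb P_z$ be the law under which $W$ and $\beta$ are independent and uniform and $Y$ is given by (3). Under this law $X$ is uniform. Each table has $w=K^t$ entries, so the obvious way to read a symbol costs at least $\log w$ bits.

**Lemma 3.3.** Put $r'=r-d-1$. There are an encoding scheme and a number $\Lambda=\mathrm{poly}$, with $\Lambda\ge4\max\{K,1/H\}$, such that:

i) $w$ is a fourth power, $\log w\ge rm$, and $X$ takes at most $2^{w^{1/4}}$ values.

ii) A set of at least 99% of the values of $X$ is designated *admissible*. Every admissible $X$ has a $C^\infty$ map $b_X:\mathbb R^d\to\mathbb R^{r'}$, and every $W$ has a $C^\infty$ function $a_W:\mathbb R^d\times\mathbb R^{r'}\to\mathbb R$. Both are supported in $B(0,\Lambda)$ and have $C^2$ norm at most $\Lambda$.

iii) For $c\in\mathcal C$, the map $b_X$ is constant on $B(c,1/\Lambda)$, with value in $V^{r'}$.

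iv) If $X$ is admissible and $(W,X)$ encodes $z(\theta)$, then the Hessian of $\frac12\|x\|^2+a_W(x,b_X(x))$ has all eigenvalues in $[\mu/2,\Lambda]$. Moreover, $a_W(x,v)=u_\theta(x)$ on $B((c,b_X(c)),1/\Lambda)$ for every $c\in\mathcal C$.

*Proof.* See Appendix 5.2. ∎

Fix this scheme. The next lemma says that a protocol cannot notice a change of symbols unless it reveals much about their labels or a very large amount about the tables.

**Lemma 3.4.** Let $\Pi$ be the transcript of a private-coin protocol. Suppose that $z$ and $z'$ agree outside a set $Z$ of patches, and let $\beta_Z$ consist of the labels of the cells assigned to these patches. Then

$$
\mathrm{TV}\big(\mathbb P_z(\Pi),\mathbb P_{z'}(\Pi)\big)\le\frac{8\,(I(\Pi;\beta_Z\mid W)+1)}{\log w}+\frac{I(\Pi;W)+1}{\sqrt w}+4w^{-1/8},
$$

where both informations are computed under $\mathbb P_z$.

*Proof.* See Appendix 5.3. ∎

**Lemma 3.5.** Draw $\theta$ uniformly and $(W,X)$ from $\mathbb P_{z(\theta)}$. If the transcript of a private-coin protocol determines a guess that equals $c(\theta)$ with probability $p_0$, then

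$$
2p_0-1\le\frac{32\,I(\Pi;\beta\mid W,\theta)}{dm\log w}+\frac{2\,I(\Pi;W\mid\theta)}{\sqrt w}+0.01. \tag{4}
$$

*Proof.* Let $\theta'$ be a uniform neighbor of $\theta$. The pair $(\theta,\theta')$ is exchangeable and $c(\theta)\ne c(\theta')$. The expected distance between the two transcript laws is therefore at least $2p_0-1$.

Let $Z$ and $Z'$ be the sets of patches whose centers lie in $D(\theta,\theta')$ and $D(\theta',\theta)$, respectively. By Lemma 3.2 iii), $z(\theta)$ and $z(\theta')$ agree outside $Z\cup Z'$. Define $\tilde z$ to equal $z(\theta')$ on $Z$ and $z(\theta)$ elsewhere. It differs from $z(\theta)$ only on $Z$, and from $z(\theta')$ only on $Z'$.

Fix $\theta$ and order the cells. The labels are independent given $W$, so conditioning on further labels can only increase a term in the chain rule. Hence

$$
I(\Pi;\beta_Z\mid W)\le\sum_{q\text{ assigned to a patch of }Z}I(\Pi;\beta_q\mid W,\beta_{<q}).
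$$

Every cell in this sum meets $D(\theta,\theta')$. By Lemma 3.2 iv), the average of the sum over $\theta'$ is at most $2I(\Pi;\beta\mid W)/(dm)$.

Now apply Lemma 3.4 to $(z(\theta),\tilde z)$ and to $(z(\theta'),\tilde z)$, add the bounds, and take expectations. This gives (4), because $16/\log w+2/\sqrt w+8w^{-1/8}\le0.01$ for large $m$. ∎

To reach arbitrary accuracy with fixed $\kappa$, we place many independent instances at successively smaller scales.

**Lemma 3.6.** Put $\rho=1/(4\Lambda^2)$. For $l\in[P]$, let $X^l$ be admissible and let $(W^l,X^l)$ encode $z(\theta^l)$. There are a $C^\infty$ map $g:\mathbb R^d\to\mathbb R^r$, depending only on the $X^l$, and a convex $C^\infty$ function $F$, depending only on the $W^l$, such that:

i) $\|g\|_{C^1}$, $\|\nabla F(0)\|$ and $\sup\|\nabla^2F\|$ are at most $\mathrm{poly}$, independently of $P$. If $P=1$, then also $\|g\|_{C^2}\le\mathrm{poly}$.

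ii) The function $\frac12\|x\|^2+F(g(x))$ has Hessian eigenvalues in $[\mu/2,\Lambda]$, and its minimizer is $\sum_{l=1}^P\rho^{l-1}c(\theta^l)$.

*Proof.* See Appendix 5.4. ∎

These lemmas yield the main theorem.

**Theorem 3.7.** There is an absolute constant $C\ge2$ with the following property. Let Assumption 1 hold, and let $n\ge1$, $r\ge8$, $\kappa\ge(Nr)^C$ and $0<\varepsilon\le1/\kappa$. Every randomized algorithm that has accuracy $\varepsilon$ under Assumption 2 sends at least

$$
C^{-1}\,r\min\{n,r\}\,\log\kappa\,\log(1/\varepsilon) \tag{5}
$$

bits across every cut. This remains true if all $f_i$ are required to be convex. If, in addition, all $\nabla g_i$ are required to be $\kappa$-Lipschitz, then at least $C^{-1}r\min\{n,r\}\log^2\kappa$ bits cross every cut.

*Proof.* Fix a cut, with agents 1 and 2 on opposite sides, and let $\mathcal T$ be the number of bits that cross it.

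**Step 1: the instances.** Given $g$ and $F$ from Lemma 3.6, let $g_1$ be $Ng$ applied to the first $d$ coordinates of $x_1$, and let $g_i=0$ for $i\ne1$. Put

$$
f_i(x_i,\chi)=\|x_i\|^2/\mu\quad(i\ne2),\qquad f_2(x_2,\chi)=\big(\|x_2\|^2+2F(\chi)\big)/\mu .
$$

All local costs are convex, and the total cost is $1$-strongly convex. The other constants in Assumption 2, and $1/\rho$, are at most $Q^{C_1}$ for an absolute constant $C_1$. If $P=1$, so is the Lipschitz constant of $\nabla g_1$.

Choose

$$
m=\Big\lfloor\frac{\log\kappa}{C_1}\Big\rfloor,\qquad P=\Big\lfloor\frac{\log(1/\varepsilon)}{\log(1/\rho)}\Big\rfloor\ge1 .
$$

For large $C$ the standing requirements on $m$ are met. The instances satisfy Assumption 2, and we have $\varepsilon\le\rho^P$ and $P\ge\log(1/\varepsilon)/(2C_1m)$.

**Step 2: a protocol for $P$ copies.** Draw $P$ independent triples $(\theta^l,W^l,X^l)$ as in Lemma 3.5. Bob announces which $X^l$ are admissible. If there are any, the parties build the instance of Step 1 from those copies and simulate the algorithm, with Bob playing the side of agent 1.

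Consider two sequences in $\mathcal C$ of equal length at most $P$, which first differ at position $l$. The corresponding sums in Lemma 3.6 ii) are at distance at least

$$
\rho^{l-1}\Big(H-\frac{2\rho}{1-\rho}\Big)>2\rho^l\ge2\varepsilon .
$$

So whenever the algorithm succeeds, Bob recovers $c(\theta^l)$ for all admissible copies. He appends his guesses to the transcript, whose length can be taken to be $P\ell$ with

$$
\ell=\mathcal T/P+O(dm). \tag{6}
$$

Each guess is correct with probability at least $0.99\cdot2/3=0.66$. Fix the random bits of the algorithm so that this holds on average over $l$.

**Step 3: reduction to one copy.** Let $U_l=(W^{<l},X^{>l},(\theta^j)_{j\ne l})$, which is independent of the $l$th triple. Given $U_l$, Alice can privately sample $W^{>l}$ and Bob can privately sample $X^{<l}$. Each value of $U_l$ therefore defines a private-coin protocol for copy $l$.

Write $\boldsymbol W$, $\boldsymbol X$ and $\boldsymbol\theta$ for the full sequences. Independence of the copies and Lemma 3.3 i) give

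$$
\begin{aligned}
I(\Pi;\beta^l\mid W^l,\theta^l,U_l)&\le I(\Pi;X^l\mid\boldsymbol W,X^{>l},\boldsymbol\theta),\\
I(\Pi;W^l\mid\theta^l,U_l)&\le w^{1/4}+I(\Pi;W^l\mid X^l,\theta^l,U_l)\le w^{1/4}+I(\Pi;W^l\mid\boldsymbol X,W^{<l},\boldsymbol\theta).
\end{aligned}
$$

By the chain rule, the last information in each line sums over $l$ to at most $P\ell$. Averaging (4) over $l$ and $U_l$ yields

$$
0.32\le\frac{32\,\ell}{dm\log w}+\frac{2(\ell+w^{1/4})}{\sqrt w}+0.01 .
$$

Suppose that $\ell\le dm\log w/200$. The first term on the right is then at most $0.16$. Since $dm\le\log w$, the second is at most $0.01$ for large $m$. This is a contradiction, so $\ell>drm^2/200$.

By (6), $\mathcal T\ge Pdrm^2/400$ for large $m$. Since $d\ge\min\{n,r\}/16$, this proves (5). Taking $P=1$ instead proves the last assertion. ∎

Let $\gamma^*(\mathcal B)$ be the infimum of the factors $\gamma$ attainable with $\mathcal B$ bits per link and round. Here attainable means that some algorithm satisfies $\mathbb E\|\boldsymbol x(k)-\boldsymbol x^*\|\le C_0\gamma^k$ for all rounds $k$ and all instances obeying Assumption 2, with one constant $C_0$.

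**Corollary 3.8.** Let Assumption 1 hold, with $n\le r$, $r\ge8$, $\kappa\ge(Nr)^C$ and an integer bandwidth $1\le\mathcal B\le r\log\kappa$. Then

$$
\log\frac1{\gamma^*(\mathcal B)}=\Theta\!\Big(\frac{\mathcal B}{nr\log\kappa}\Big),
$$

where the implied constants depend only on $N$.

*Proof.* By Markov's inequality, an algorithm with factor $\gamma<1$ has accuracy $\varepsilon$ after $\lceil\log(3C_0/\varepsilon)/\log(1/\gamma)\rceil$ rounds. Each round uses at most $N^2\mathcal B$ bits. Apply (5) and let $\varepsilon\to0$.

Conversely, transmit the messages of Algorithm 1 over one link at a time. A stage takes $O(N^3nr\log^2\kappa/\mathcal B)$ rounds and divides the error bound by $\kappa$. ∎

**Remark 3.9.** Normalize strong convexity to 1. The factor certified for D-QAGT exceeds the spectral radius of a nonnegative matrix with diagonal entry $1-\alpha$, and the proof in [1] uses a stepsize $\alpha$ no larger than the reciprocal of the smoothness constant. That guarantee is thus at best $1-1/\kappa$ per round. In the range of Corollary 3.8, order $r\log\kappa$ bits per round allow the factor $2^{-\Theta(1/n)}$, and no choice of quantizer or update rule improves the order of this exponent.

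## 4. CONCLUSION

For a fixed network with $n\le r$, $r\ge8$ and $1/\varepsilon\ge\kappa\ge(Nr)^C$, aggregative optimization under Assumption 2 has bit complexity $\Theta(nr\log\kappa\log(1/\varepsilon))$. The number of gradient evaluations and the cost of communicating one gradient multiply, even for randomized algorithms and convex local costs.

We have not determined the dependence on $N$, or the complexity when $n$ is much larger than $r$ or when $r<8$. For aggregation maps of bounded curvature, our bounds match only when $\log(1/\varepsilon)=\Theta(\log\kappa)$, and Corollary 3.8 is not claimed for that smaller class.

## 5. APPENDIX

### 5.1 Proof of Lemma 3.2

**Step 1: construction.** Put

$$
S=dm,\qquad s_k=16^{-k},\qquad \eta=\frac{s_m^2}{4S},\qquad H=\frac\eta8 .
$$

Thus $s_m=Q^{-4}$. A parameter is an array $\theta=(\theta_{kj})$, indexed by $e=(k,j)\in[m]\times[d]$, with entries in $\{\pm i/(16S):S\le i<2S\}$. Its *$e$-neighbors* are the $S$ arrays that differ from it only in entry $e$ and have the opposite sign there.

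Set $c_0=0$, $c_k=c_{k-1}+s_{k-1}(\theta_{kj})_{j\in[d]}$ and $c(\theta)=c_m$. All these points belong to $\mathcal C$, and $\|c_{k'}-c_k\|_\infty\le s_k/7$ for $k'>k$. Neighbors have different points $c(\theta)$.

Let $\mathrm{hub}(y)=y^2/2$ for $|y|\le\mu$, and $\mathrm{hub}(y)=\mu|y|-\mu^2/2$ otherwise. Define the convex *levels*

$$
\begin{aligned}
L_k(x)&=2s_k\|x-c_k\|_\infty-s_k^2\qquad(0\le k\le m),\\
L_{m+1}(x)&=(1-\mu)\sum_j\mathrm{hub}(x_j-c_{m,j})-\mu\langle c_m,x-c_m\rangle,
\end{aligned}
$$

and let $L^\theta$ be their maximum. A level is *active* where it attains this maximum. Let $\varphi$ be the product of $d$ copies of a fixed even $C^\infty$ probability density, rescaled to have support in $[-H,H]$. Put

$$
u_\theta=\varphi*\max\Big\{0,\;L^\theta+d-\tfrac{1-\mu}2\|x\|^2\Big\}. \tag{7}
$$

The function $L_{m+1}$ vanishes at $c_m$, and its Lipschitz constant for $\|\cdot\|_\infty$ is at most $2d\mu\le s_m/8$. Consequently, for all $k<k'\le m+1$,

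$$
L_{k'}(x)\le\frac{s_k}8\Big(\|x-c_k\|_\infty+\frac{s_k}7\Big).
$$

If $\|x-c_k\|_\infty\ge s_k$, the right side is less than $L_k(x)$. Hence

$$
\text{a level }k'>k\text{ is active at }x\quad\Longrightarrow\quad\|x-c_k\|_\infty<s_k\ \text{ and }\ L^\theta(x)<s_k^2. \tag{8}
$$

**Step 2: property i).** By (8), $L^\theta=2\|x\|_\infty-1$ outside $B(0,1)$. The maximum in (7) therefore vanishes outside $B(0,R)$ and is bounded by $\mathrm{poly}$. This gives the support and derivative bounds.

Up to a constant, $\Phi_\theta$ is the convolution of $\varphi$ with

$$
\tfrac\mu2\|x\|^2+\max\big\{\tfrac{1-\mu}2\|x\|^2,\;L^\theta+d\big\},
$$

so it is $\mu$-strongly convex.

On $B(c_m,\mu)$ we have $L_k\le-s_m^2/2$ for $k\le m$, while $|L_{m+1}|\le2d\mu^2<s_m^2/2$. There the maximum in (7) equals $d+\frac{1+\mu}2\|c_m\|^2-\langle c_m,x\rangle$. Since $2H\le\mu$, convolution preserves this affine function on $B(c_m,H)$.

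**Step 3: property ii).** Let $k$ be the largest level active somewhere on $B(c,2H)$. For $i\le k-2$ and $y$ in this cube, (8) gives

$$
\|y-c_i\|_\infty\le4H+s_{k-1}+s_i/7\le s_i/3 .
$$

Thus $L_i(y)\le-s_i^2/3<-s_{i+1}^2\le L_{i+1}(y)$, so only levels $k-1$ and $k$ can be active on the cube. They are specified by $k$ and at most two points of $\mathcal C$. The number of restrictions is therefore at most $(m+2)|\mathcal C|^2\le\mathrm{poly}^d$.

**Step 4: property iii).** The *pieces* of $L^\theta$ are $L_{m+1}$ and the affine functions $\pm2s_k(x_j-c_{k,j})-s_k^2$. For $e=(k,j)$, let $\ell^\theta_e$ be the piece with these indices whose sign is opposite to that of $\theta_e$. Let $\Gamma^\theta_e$ be $\ell_e^\theta$ minus the maximum of all other pieces. It is $3$-Lipschitz for $\|\cdot\|_\infty$. For an $e$-neighbor $\theta'$, define

$$
D(\theta,\theta')=B(0,R+2)\cap\big(\{\Gamma_e^\theta>\eta\}\cup\{|\Gamma_e^{\theta'}|\le\eta\}\big).
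$$

We claim that $L^\theta(y)>L^{\theta'}(y)$ implies $\Gamma_e^\theta(y)\ge0$. A piece attaining $L^\theta(y)$ must exceed the piece of $\theta'$ with the same indices and sign. Among the pieces of levels at most $k$, only $\ell_e^\theta$ does so. Suppose that a deeper level is active at $y$. The $k$th centers of $\theta$ and $\theta'$ are at distance at least $s_{k-1}/8=2s_k$. Then (8) gives $L^{\theta'}(y)\ge s_k^2>L^\theta(y)$, a contradiction. The claim follows.

Now let $x\notin D(\theta,\theta')\cup D(\theta',\theta)$. If $x\notin B(0,R+2)$, both $u_\theta$ and $u_{\theta'}$ vanish on $B(x,H)$. Otherwise $\Gamma_e^\theta(x)$ and $\Gamma_e^{\theta'}(x)$ are both below $-\eta$, so both functions are negative on $B(x,2H)$. By the claim and its symmetric version, $L^\theta=L^{\theta'}$ on that cube. This proves iii).

**Step 5: property iv).** Fix $\theta$ and a cube of side $H$. Each function $\Gamma$ varies by less than $\eta$ on the cube. If $\{\Gamma_e^\theta>\eta\}$ meets the cube, then $\ell_e^\theta$ is the strictly largest piece throughout it. This happens for at most one $e$, which accounts for at most $S$ neighbors.

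Next compare two distinct $e$-neighbors of $\theta$. Their centers from level $k$ onward differ in coordinate $j$ by some $\Delta\ge s_k/S$. Order the two neighbors so that $\ell_e$ increases by $2s_k\Delta$. No other piece of level at most $k$ increases, and deeper affine pieces change by at most $s_k\Delta/8$. On $B(0,R+2)$, the piece $L_{m+1}$ changes by at most $\mu(R+4)\Delta\le s_k\Delta$.

Hence $\Gamma_e$ increases by at least $s_k\Delta\ge4\eta$ throughout $B(0,R+2)$. For each $e$, the set $B(0,R+2)\cap\{|\Gamma_e^{\theta'}|\le\eta\}$ therefore meets the cube for at most one $e$-neighbor. In total, at most $S+dm=2dm$ of the $(dm)^2$ neighbors have $D(\theta,\theta')$ meeting the cube. ∎

### 5.2 Proof of Lemma 3.3

Near the points of $\mathcal C$, the map $b_X$ will carry a discrete code for $u_\theta$. Elsewhere it will carry values of masked Taylor polynomials, which are glued by a partition of unity as in Whitney's extension method. A polynomial has order $d^2$ coefficients, but its value needs only one coordinate of the aggregate.

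**Step 1: cells and patches.** Given a period $T$ and an integer $J\ge d$, put $\tau=T/(J+1)$. For $i\in[J]$, grid $i$ divides $\mathbb R^d$ into cubes by the hyperplanes $x_j\in i\tau+T\mathbb Z$. Fix a $C^\infty$ function $\psi$ with values in $[0,1]$, equal to 0 on $[0,1/8]$ and to 1 on $[1/4,\infty)$. A cube $p$ of grid $i$ has the $C^\infty$ cutoff

$$
\psi_p(x)=\mathbf 1_p(x)\prod_j\psi\big(\operatorname{dist}(x_j,i\tau+T\mathbb Z)/\tau\big).
$$

An interval of length $\tau/4$ comes within $\tau/4$ of at most one multiple of $\tau$. Also, no grid has a hyperplane at a multiple of $T$. These observations give:

- **(G1)** A cube of side at most $\tau/4$ lies in $\{\psi_p=1\}$ for cubes $p$ of at least $J-d$ different grids.
- **(G2)** For $c\in T\mathbb Z^d$, the cube $B(c,\tau/2)$ lies in $\{\psi_p=1\}$ for one cube $p$ of every grid.

The *coarse* system has period $H$ and $J=r-4d-2$ grids. From now on, $J$ and $\tau$ refer to this system. Put $t=J-d$, so that $t\ge r/8\ge d$. The cells are the coarse cubes that meet $B(0,6R)$.

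The *fine* system has $2d$ grids and a period $h\le\tau/4$, chosen in Step 2. Its cubes that meet $B(0,5R)$ are the *analog patches*. The *digital patches* are the cubes $B(c,\tau/8)$, which we index by $c\in\mathcal C$. Using (G1), assign to every patch $t$ cells from different grids whose cutoffs equal 1 on it.

Let $\zeta_s$ denote, in any dimension, a product of rescaled copies of a fixed $C^\infty$ cutoff, equal to 1 on $B(0,s)$ and to 0 outside $B(0,2s)$. Define

$$
\omega_c(x)=\zeta_{\tau/16}(x-c),\qquad \omega=\zeta_{R+1}-\sum_c\omega_c,\qquad \tilde\omega(x)=\zeta_{2R+2}(x)-\sum_c\zeta_{\tau/32}(x-c).
$$

Then $\tilde\omega=1$ wherever $\omega\ne0$. Both functions vanish on every $B(c,\tau/32)$ and are supported in the interior of $B(0,5R)$.

**Step 2: analog symbols.** For an analog patch $p$ with center $x_p$ and an integer vector $y=(y_\alpha)_{|\alpha|\le2}$, write

$$
[y]_p(x)=h^3\sum_{|\alpha|\le2}y_\alpha(x-x_p)^\alpha .
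$$

Round the coefficients of the quadratic Taylor polynomial of $u_\theta$ at $x_p$ to multiples of $h^3$, and write the result as $[z_p]_p$. On $p$, the derivatives of order $k\le2$ of $[z_p]_p-u_\theta$ are at most $\mathrm{poly}\cdot h^{3-k}$.

Let $\mathcal S$ be any family of analog patches for which $\Sigma=\sum_{p\in\mathcal S}\psi_p^2$ is at least 1 on $B(0,5R)$. At each point at most $2d$ terms are nonzero. The derivatives of order $k\le2$ of $\psi_p^2/\Sigma$ are therefore at most $\mathrm{poly}\cdot h^{-k}$ on this cube. Put

$$
E=\sum_{p\in\mathcal S}\frac{\psi_p^2}{\Sigma}\big([z_p]_p-u_\theta\big).
$$

The product rule gives $\|\omega E\|_{C^2}\le\mathrm{poly}\cdot h$, where the factor $\mathrm{poly}$ does not depend on $h$, $\theta$ or $\mathcal S$. Fix $h=1/\mathrm{poly}$ so small that

$$
\|\nabla^2(\omega E)\|\le\mu/2. \tag{9}
$$

The entries of $z_p$ are now bounded in absolute value by an integer $M_0=\mathrm{poly}$. Take $\mathbb G_p=(\mathbb Z/M\mathbb Z)^{\binom{d+2}2}$, with entries represented in $\{0,\dots,M-1\}$, and let the symbol be $z_p$ modulo $M$. Call $p$ *safe* if all entries of $Y_p$ lie in $[M_0,M-1-M_0]$. At a safe patch, (3) holds over the integers, so

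$$
[Y_p]_p-[W_p(\beta_p)]_p=[z_p]_p. \tag{10}
$$

From now on $\mathcal S$ is the family of safe patches. Call $X$ admissible if $\Sigma\ge1$ on $B(0,5R)$.

Cover $B(0,5R)$ by $\mathrm{poly}^d$ cubes of side $h/(4(2d+1))$ that meet it. By (G1) for the fine system, each lies in $\{\psi_p=1\}$ for $d$ analog patches. Admissibility can fail only if, for one of the covering cubes, all these patches are unsafe. For uniform $X$ this has probability at most

$$
\mathrm{poly}^d\cdot\Big(2\tbinom{d+2}2M_0/M\Big)^d .
$$

Fix $M=\mathrm{poly}$ so that this is at most $0.01$.

**Step 3: digital symbols and labels.** Give $V$ the operation of addition modulo 1, and take $\mathbb G_c=V^d$. Let $K\ge Q^8$ be a sufficiently large absolute power of $Q^4$. By Lemma 3.2 ii), the different restrictions of the $u_\theta$ to a digital patch can be given different codes $z_c(\theta)\in V^d$. Let $U_{c,y}$ be a function $u_\theta$ with code $y$, or zero if there is none.

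There are at most $\mathrm{poly}^d$ cells and patches. Hence $X$ can be described by $\mathrm{poly}^d\log K$ bits, where $\mathrm{poly}$ does not depend on $K$. For our choice of $K$, this is at most $K^{d/4}\le w^{1/4}$. Also $\log w=t\log K\ge rm$. This proves i).

**Step 4: the two maps.** Divide the $r'=J+d+2d+1$ coordinates of $v$ into four groups, and define $b_X(x)$ by the following table. The last two rows are extended by zero outside $B(0,5R)$.

| Coordinates | Value |
|---|---|
| label coordinate $i\in[J]$ | $\sum\psi_q(x)\beta_q$, over the cells $q$ of coarse grid $i$ |
| $v^{\mathrm{dig}}\in\mathbb R^d$ | $\sum_c\zeta_{\tau/8}(x-c)Y_c$ |
| $v'_i$, for $i\in[2d]$ | $\tilde\omega(x)\sum\psi_p(x)/\Sigma(x)$, over the safe patches $p$ of fine grid $i$ |
| $v_0$ | $\tilde\omega(x)\sum_{p\in\mathcal S}\psi_p(x)^2[Y_p]_p(x)/\Sigma(x)$ |

For a patch $p$ of either kind, let $v[p]$ consist of the $t$ label coordinates belonging to the grids of its assigned cells. If $x\in p$ and $v=b_X(x)$, then $v[p]=\beta_p$.

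Let $i(p)$ be the grid of an analog patch, and put $\delta=1/(5K)$. Define $a_W(x,v)$ to be

$$
\begin{aligned}
&\sum_{c\in\mathcal C}\omega_c(x)\sum_{\nu\in V^t,\;y\in V^d}\zeta_\delta(v[c]-\nu)\,\zeta_\delta(v^{\mathrm{dig}}-y)\,U_{c,\,y-W_c(\nu)}(x)\\
&\quad+\omega(x)\Big(v_0-\sum_{p\text{ analog}}v'_{i(p)}\,\psi_p(x)\sum_{\nu\in V^t}\zeta_\delta(v[p]-\nu)\,[W_p(\nu)]_p(x)\Big),
\end{aligned}
$$

multiplied by $\zeta_{R'}(v)$. Here $R'=\mathrm{poly}$ exceeds by 1 a uniform bound on $\|b_X\|_{C^0}$.

Each point lies in the support of $O(d)$ terms of these sums. Both maps therefore have support radius and $C^2$ norm at most $\mathrm{poly}$, which gives ii) for a large enough $\Lambda=\mathrm{poly}$.

On $B(c,\tau/32)$, the label coordinates of $b_X$ are constant elements of $V$ by (G2). The digital coordinates equal $Y_c$, and the others vanish. This gives iii).

Finally, suppose that $(W,X)$ encodes $z(\theta)$. If $x\in B(c,\tau/32)$ and $v\in B(b_X(c),\delta)$, only one term of $a_W$ remains, and it equals $U_{c,z_c}(x)=u_\theta(x)$. At a general point of the graph of $b_X$, the first line of the formula equals $\sum_c\omega_cu_\theta$. By (10), the second equals $\omega(u_\theta+E)$. Since $\zeta_{R+1}u_\theta=u_\theta$, we obtain

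$$
\tfrac12\|x\|^2+a_W(x,b_X(x))=\Phi_\theta(x)+\omega(x)E(x).
$$

Lemma 3.2 i) and (9) now give iv), after enlarging $\Lambda$ once more. ∎

### 5.3 Proof of Lemma 3.4

For a private-coin protocol, the probability of a transcript $\pi$ on input $(W,X)$ factors as $\alpha_\pi(W)\lambda_\pi(X)$. For each value $b$ of $\beta_Z$, put

$$
\xi(b)=\mathbb E_z[\lambda_\pi(X)\mid W,\beta_Z=b],
$$

and define $\xi'(b)$ in the same way with $z'$. Write $\mathbb E_b$ for the uniform average over $b$, and put $\bar\xi=\mathbb E_b\xi(b)$. Then

$$
\mathbb P_z(\pi\mid W)=\alpha_\pi(W)\,\bar\xi,\qquad \mathbb P_{z'}(\pi\mid W)=\alpha_\pi(W)\,\mathbb E_b\xi'(b).
$$

**Step 1: $\xi$ and $\xi'$ usually have similar distributions.** Put $\delta=w^{-1/4}$. Call $(\pi,W)$ *good* if the distribution functions of $\xi(b)$ and $\xi'(b)$, for uniform $b$, differ everywhere by at most $4\delta$. Otherwise call it *bad*.

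Fix $\pi$ and the tables outside $Z$, and draw the remaining tables uniformly. There is a function $\phi$ such that

$$
\xi(b)=\phi\big(b,(z_p+W_p(b_p))_{p\in Z}\big),\qquad \xi'(b)=\phi\big(b,(z'_p+W_p(b_p))_{p\in Z}\big).
$$

For each $b$ these two variables have the same law. The two distribution functions thus have a common expectation $\bar F$. Moreover, each table entry is read by exactly a fraction $1/w$ of the values $b$.

Apply Lemma 2.1 ii) to the indicators of $\xi(b)\le s$ and of $\xi(b)<s$, where $s$ runs through the quantiles of $\bar F$ of orders $\delta,2\delta,\dots,1-\delta$. Do the same for $\xi'$. By monotonicity, both distribution functions are uniformly within $2\delta$ of $\bar F$, except with probability at most

$$
8\delta^{-1}e^{-2\delta^2w}\le2^{-\sqrt w}.
$$

The bad pairs therefore have probability at most $2^{-\sqrt w}$ under the product of the marginals of $\Pi$ and $W$. Data processing for relative entropy, applied to the indicator of the bad event, gives

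$$
\mathbb P_z(\text{bad})\le\frac{I(\Pi;W)+1}{\sqrt w}. \tag{11}
$$

**Step 2: truncation.** Put $T=w^{1/8}\bar\xi$. For a good pair, integrating the tail probabilities over $[0,T]$ gives

$$
\mathbb E_b\xi'\ge\mathbb E_b\min\{\xi',T\}\ge\mathbb E_b\min\{\xi,T\}-4\delta T\ge\bar\xi-\mathbb E_b[\xi\mathbf 1_{\xi>T}]-4w^{-1/8}\bar\xi .
$$

The tables have the same marginal law under $\mathbb P_z$ and $\mathbb P_{z'}$. Multiply by $\alpha_\pi(W)$ and sum the positive parts of the differences of probabilities. The distance between the two laws of $(\Pi,W)$ is then at most

$$
\mathbb P_z(\text{bad})+\mathbb P_z\big(\xi(\beta_Z)>w^{1/8}\bar\xi\big)+4w^{-1/8}. \tag{12}
$$

Under $\mathbb P_z$, the variable $\log(\xi(\beta_Z)/\bar\xi)$ has expectation $I(\Pi;\beta_Z\mid W)$. Its negative part has expectation at most $\max_{0<s\le1}s\log(1/s)<1$. By Markov's inequality, the middle term of (12) is at most $8(I(\Pi;\beta_Z\mid W)+1)/\log w$. Together with (11), this proves the lemma. ∎

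### 5.4 Proof of Lemma 3.6

**Step 1: nesting.** By induction on $P$, we construct $A$ from the tables and $\bar b$ from the $X^l$, with these properties:

- both are $C^\infty$ and supported in $B(0,\Lambda)$, and $\|\bar b\|_{C^0}\le2\Lambda$;
- the first partial derivatives of $\bar b$ and the second partial derivatives of $A$ are bounded by $\Lambda$;
- $\frac12\|x\|^2+A(x,\bar b(x))$ has the Hessian bounds and the minimizer stated in ii).

Write $a=a_{W^1}$ and $b=b_{X^1}$. For $P=1$, take $A=a$ and $\bar b=b$. The properties follow from Lemmas 3.2 i) and 3.3.

For $P>1$, let $A'$ and $b'$ be the maps for copies $2,\dots,P$. Let $\mathcal F$ be the set of points $(c,\nu)\in\mathcal C\times V^{r'}$ for which $a(x,v)+\langle c,x\rangle$ is constant on $B((c,\nu),1/\Lambda)$. This set depends only on $W^1$. Define

$$
\bar b(x)=b(x)+\rho\sum_{c\in\mathcal C}b'\Big(\frac{x-c}\rho\Big),\qquad
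A(x,v)=a(x,v)+\rho^2\sum_{(c,\nu)\in\mathcal F}A'\Big(\frac{x-c}\rho,\frac{v-\nu}\rho\Big).
$$

In each sum, the terms are supported in disjoint cubes of radius $\rho\Lambda=1/(4\Lambda)$. On the corresponding cubes, $b$ is constant and $a$ is affine. The derivative bounds are therefore preserved, and $\|\bar b-b\|_{C^0}\le1/(2\Lambda)$.

Outside the cubes $B(c,1/\Lambda)$, the composition equals that of the first copy. Inside such a cube, $(x,\bar b(x))$ lies in $B((c,b(c)),1/\Lambda)$, where $a(x,v)=u_{\theta^1}(x)$.

The point $(c,b(c))$ belongs to $\mathcal F$ exactly when $c=c(\theta^1)$. Indeed, membership forces $\nabla\Phi_{\theta^1}(c)=0$, and the converse is Lemma 3.2 i). Thus the composition changes only in the cube about $c=c(\theta^1)$. There, with $y=(x-c)/\rho$,

$$
\tfrac12\|x\|^2+A(x,\bar b(x))=\text{constant}+\rho^2\Big(\tfrac12\|y\|^2+A'(y,b'(y))\Big).
$$

The Hessian bounds follow by induction. If $y^*$ minimizes the expression in parentheses, then $\|y^*\|_\infty\le1$. Hence $c+\rho y^*$ is a stationary point inside this cube, and so it is the global minimizer.

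**Step 2: making the penalty convex.** Choose a nondecreasing $C^\infty$ function $\sigma$ that equals the identity on $[-2\Lambda,2\Lambda]$, is bounded by $3\Lambda$ in absolute value, and has first and second derivatives $O(1)$. Put

$$
\tilde g(x)=(\sigma(x_1),\dots,\sigma(x_d),\bar b(x))\in\mathbb R^{r-1}.
$$

Because $A$ is supported in $B(0,\Lambda)$, we have $A(\tilde g(x))=A(x,\bar b(x))$ for all $x$. Also $\|\tilde g\|^2\le9r\Lambda^2$. Define

$$
g=\Big(\tilde g,\ \sqrt{10r\Lambda^2-\|\tilde g\|^2}\Big),\qquad F(\chi)=A(\chi_1,\dots,\chi_{r-1})+r\Lambda\|\chi\|^2 .
$$

Since $\|\nabla^2A\|\le r\Lambda$, the function $F$ is convex. Since $\|g\|$ is constant, $F(g(x))$ differs from $A(x,\bar b(x))$ by a constant, which proves ii).

The Hessian bound and the bounded support of $A$ give $\|\nabla F(0)\|\le\mathrm{poly}$. The other bounds in i) follow from Step 1 and the chain rule, using $\|b\|_{C^2}\le\Lambda$ when $P=1$. ∎
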